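# Optimal Speed-up of Shortest Path Networks over Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest path message passing networks aggregate from all nodes within distance $k$, and were introduced to relieve over-squashing. One such layer has the reach of $k$ ordinary layers. We ask how many ordinary layers it is guaranteed to replace when information must spread across an $n$-node graph. For non-expansive networks, measured by their Jacobians, the answer is $\Theta(1+(k/\log n)^2)$ for all $k\le n^{1/3}$. A linear layer with explicit hop weights and a balanced normalization achieves this speed-up on every graph. On some graphs of maximum degree five, no non-expansive shortest path network does better, whatever its width, non-linearities or signs of weights. The normalization is essential: with the usual division by degrees, the worst-case speed-up on bounded-degree graphs is only $\Theta(1+k^3/n)$.

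## 1 Introduction

Message passing neural networks (MPNNs) move information along one edge per layer, and the influence of distant nodes is often very small. This effect is called *over-squashing* [2]. It is measured by the Jacobian of the output with respect to the input [3], and is governed by the spectral gap and the effective resistances of the graph [4–6].

Abboud, Dimitrov and Ceylan [1] proposed *shortest path message passing neural networks* (SP-MPNNs) as a remedy. Here, a node aggregates separately from the nodes at each distance $1,\dots,k$. They argue that this divides the number of propagation steps by $k$, and that it avoids the redundant messages of models based on adjacency powers, such as MixHop [7]. Their argument identifies the first layer at which a distant node has *non-zero* influence, but not the depth at which that influence becomes *substantial*. We therefore ask:

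> How many ordinary layers is one shortest path layer guaranteed to be worth?

On a graph with spectral gap $\gamma$, ordinary propagation spreads a signal in about $1/\gamma$ layers. A speed-up of $s$ reduces this to $O(1+1/(s\gamma))$. Our results are the following.

- We define *balanced shortest path layers*, and prove that they give a speed-up of $\Omega(1+(k/\log n)^2)$ on every graph. They reduce all effective resistances by the same factor, up to an unavoidable additive term.
- We prove a matching bound for all SP-MPNNs of bounded gain, for $k\le n^{1/3}$. Thus a radius of $O(\log n)$ guarantees only a constant speed-up. The guarantee overtakes that of adjacency powers at $k\asymp\log^2 n$.
- We show that degree normalization guarantees only $\Theta(1+k^3/n)$ on bounded-degree graphs, even with the best hop weights for each graph.

The proofs are given in the appendix.

## 2 Shortest Path Message Passing Neural Networks

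Graphs are simple, undirected and connected, with $n\ge2$ nodes. Let $\rho$ be the distance, and let $\mathcal N_i(u)$ and $\mathcal N_{\le i}(u)$ be the sphere and ball of radius $i$ around $u$. Let $A_i$ be the 0/1 matrix of pairs at distance $i$, so $A_0=I$. Put $d(u)=\deg(u)+1$ and $D=\operatorname{diag}(d)$, and define
$$\hat A=D^{-1/2}(A_1+I)D^{-1/2},\qquad \mathcal L=I-\hat A .$$
The *spectral gap* $\gamma$ is the second smallest eigenvalue of $\mathcal L$. The matrices $\hat A_i$ of [1] are obtained by normalizing $A_i+I$ in the same way, using its own row sums. Norms are Euclidean or spectral, and $c,C>0$ are absolute constants that may change between occurrences.

A layer of an SP-MPNN of radius $k\ge1$ computes
$$h'_u=\mathsf{COM}\big(h_u,\mathsf{AGG}_{u,1},\dots,\mathsf{AGG}_{u,k}\big),\qquad \mathsf{AGG}_{u,i}=\mathsf{AGG}_i\big(h_u,\{\!\!\{h_v: v\in\mathcal N_i(u)\}\!\!\}\big).$$
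We study the effect of the radius, so there is no global readout.

**Structural features.** A coloring is *$k$-equitable* if, for each $i\le k$, the multiset of colors in $\mathcal N_i(u)$ depends only on the color of $u$. Repeatedly refining the constant coloring by these multisets yields a $k$-equitable coloring $\operatorname{col}$. By induction on the rounds, it is a function of every $k$-equitable coloring.

A node feature is *structural* if it is a function of $\operatorname{col}$. This includes everything an SP-MPNN of radius $k$ computes from constant input. We allow the functions in a layer to depend on the graph and on $\operatorname{col}(u)$.

**Gain.** Fix an input at which all layers are differentiable, and let $J$ be the Jacobian of the network. Some normalization is needed, since $J$ can otherwise be scaled at will. The *gain* is the least $\Lambda\ge1$ that bounds the norm of the Jacobian of every run of consecutive layers. The network is *non-expansive* if $\Lambda=1$. This holds, for example, for layers built from convex combinations of the $\hat A_i$, weight matrices of norm at most one, and 1-Lipschitz activations.

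**Mixing depth.** The powers of $\hat A$ converge to the orthogonal projection $\Pi$ onto the vector $\sqrt d$. Its entries $\Pi_{uv}=\sqrt{d(u)d(v)}/\sum_x d(x)$ do not decay with distance. The *mixing depth* $\tau_k(G)$ is the least number of layers of a non-expansive SP-MPNN of radius $k$, with scalar input and output, such that
$$\|J-\Pi\|\le 1/4$$
at some structural input. Hidden widths are arbitrary.

The lazy layer $(I+\hat A)/2$ reaches this accuracy in $\Theta(1/\gamma)$ steps, so its $k$-th power gives speed-up $\Theta(k)$. No convex combination of $I,\hat A,\dots,\hat A^k$ does better, since each has a second eigenvalue of at least $1-k\gamma$.

## 3 Balanced Shortest Path Networks

Given hop weights $w_0>0$ and $w_1,\dots,w_k\ge0$, let $W=\sum_{i=0}^k w_iA_i$. Up to a scalar, this is the sum used by the shortest path networks of [1]. We normalize it so that it preserves the same vector as $\hat A$.

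**Proposition 1.** *There is a positive structural feature $\phi$ such that $S=\operatorname{diag}(\phi)\,W\operatorname{diag}(\phi)$ satisfies $S\sqrt d=\sqrt d$. Moreover, $\|S\|=1$.*

The *balanced shortest path layer* is $h\mapsto Sh$, that is,
$$h'_u=\phi(u)\sum_{i=0}^k w_i\sum_{v\in\mathcal N_i(u)}\phi(v)\,h_v .$$
It is an SP-MPNN layer once $\phi$ is stored as a node feature, which takes one preliminary layer. For $W=I+A_1$, one obtains $S=\hat A$. In general, $\phi$ solves a matrix scaling problem [13], and is pre-computed once along with the neighborhoods.

We use the following weights. Let $B$ be any upper bound on the sizes of the balls $\mathcal N_{\le k}(u)$, for instance $B=n$, and set
$$w_i=\Big(1-\frac{i}{k+1}\Big)^{p},\qquad p=3\ln B. \tag{1}$$

## 4 Propagation Properties of Shortest Path Networks

Throughout, write $\sigma=1+(k/\ln n)^2$.

### 4.1 A Speed-up on Every Graph

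**Theorem 1.** *Let $S$ be the balanced layer with weights (1), and suppose that $s=\big(\frac{k+1}{7\ln B}\big)^2\ge1$. Then*
$$s\,S\mathcal LS\preceq I-S^2 .$$
*Consequently:*

*(a) $\|S^T-\Pi\|\le(1+s\gamma)^{-T/2}$ for every $T\ge1$.*

*(b) Let $R$ be the effective resistance in $G$, and let $R_S$ be that in the network with conductance matrix $D^{1/2}SD^{1/2}$. For all $u\ne v$,*
$$R_S(u,v)\le \frac2s\,R(u,v)+\frac2{d(u)}+\frac2{d(v)} .$$

No assumption on degrees, curvature or volume growth is needed.

Since $\Pi_{uv}\ge2/n^2$, part (a) gives $(S^T)_{uv}\ge\Pi_{uv}/2$ for *all* pairs once $T\ge4\ln n/\ln(1+s\gamma)$. In part (b), the total conductance at each node $u$, loop included, is still $d(u)$. The improvement therefore comes from redistributing weight, and applies equally to commute times. Any network with these totals has resistance at least $\frac1{2d(u)}+\frac1{2d(v)}$, because its normalized Laplacian has norm at most two.

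Taking $B=n$, and using $(I+\hat A)/2$ when $s<1$, we obtain for every graph
$$\tau_k(G)\le C\Big(1+\frac1{\sigma\gamma}\Big). \tag{2}$$

### 4.2 Optimality among Shortest Path Networks

Could attention, more channels, or negative weights remove the logarithm in (2)? All these choices share one restriction. Call a block matrix $M$ a *shortest path operator* of radius $k$ if
$$M_{uv}=F_{\rho(u,v)}(\operatorname{col}(u),\operatorname{col}(v))$$
for some matrix-valued functions $F_i$, with $F_i=0$ for $i>k$.

**Proposition 2.** *At a structural input, an SP-MPNN layer of radius $k$ has a structural output. Its Jacobian there, if it exists, is a shortest path operator of radius $k$.*

**Theorem 2.** *For all sufficiently large $n$ and all $1\le k\le n^{1/3}$, there is a graph $G=(V,E)$ of maximum degree five, with $n/2\le|V|\le n$ and $\sigma\gamma=O(n^{-1/3})$, with the following property. There are a set $U$ of half the nodes and a unit vector $x$ supported on $U$ such that*
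$$\|(Jx)|_{V\setminus U}\|\le C\Lambda^3\,T\sigma\gamma$$
*for every $T$-layer SP-MPNN of radius $k$ with Jacobian $J$ and gain $\Lambda$ at a scalar structural input. In contrast, $\|(\Pi x)|_{V\setminus U}\|=1/\sqrt6$. In particular, $\tau_k(G)\ge c/(\sigma\gamma)$.*

Hence (2) is tight. The obstruction is not specific to the target $\Pi$: with $o(1/(\sigma\gamma))$ layers and bounded gain, almost none of the perturbation $x$ leaves $U$.

The graph is the product of a long cycle with a graph whose spheres double in size every $\ell\asymp1+k/\log n$ steps. A shortest path that spends $\ell$ more steps on the cycle has half as many possible endpoints. Most of $\mathcal N_i(u)$ thus lies within $O(\ell)$ of $u$ along the cycle, and the aggregator cannot single out the remaining nodes. Negative weights can cancel this majority. The main work is to show that such cancellation forces a large gain.

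### 4.3 The Cost of Degree Normalization

The usual normalization divides $W$ by its row sums, either on one side or symmetrically; the two versions have the same spectrum. This covers each matrix $\hat A_i$ of [1] and the mean over a ball. It also covers attention within radius $k$ whose scores consist of Graphormer's distance bias [8].

Let $\gamma(w)$ be one minus the second largest eigenvalue of the normalized matrix. Let $\operatorname{rel}_k(G)=\inf_w1/\gamma(w)$ be the best relaxation time over all hop weights.

**Theorem 3.** *Let $1\le k\le n$ and $\kappa=1+k^3/n$.*

*(a) Every $n$-node graph of maximum degree $\Delta$ satisfies $\operatorname{rel}_k(G)\le C\big(\frac nk+\frac{\Delta}{\kappa\gamma}\big)$.*

*(b) Some graph with $\Theta(n)$ nodes and maximum degree at most six satisfies $\operatorname{rel}_k(G)\ge c\big(\frac nk+\frac1{\kappa\gamma}\big)$.*

For $k\asymp n^{1/3}$, no hop weights give more than a constant speed-up on the graph in (b) under degree normalization. On the same graph, the balanced layer gives $\Omega(n^{2/3}/\log^2n)$.

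## 5 Related Work

Subsequent theory for shortest path aggregation has mainly concerned graph distinguishability [9, 10]. The closest results on propagation are the Jacobian estimates in [1], in DRew [11], and in LASER [12]. For example, LASER bounds the improvement when an added edge shortens a unique shortest path. Black et al. [5] and Di Giovanni et al. [4, 6] bound sensitivity in terms of resistances and commute times of a given computation graph. Spectra and expansion of graph powers are studied in [20, 21]. To our knowledge, no earlier work determines the speed-up that a given radius guarantees for shortest path layers.

Chebyshev filters of degree $k$ classically give speed-up $k^2$ [22]; see [23] for a recent use in graph networks. By the Carne–Varopoulos bound [24], diffusion for about $k^2/\log n$ steps is also essentially confined to radius $k$. These operators weight a pair of nodes by the walks between them. Theorem 2 shows that weights depending on distance and on the colors of the endpoints cannot match them.

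Several ingredients of Theorem 1 are borrowed. Matrix scaling is classical [13], and was applied to attention by Sander et al. [14]. The operator inequality is a *reverse Poincaré inequality*. Such inequalities are standard for heat semigroups under curvature bounds [15, 16], and deducing a spectral gap from one is a known argument; see [17]. That distance kernels can be made smooth at scale $k/\log n$ is familiar from low-diameter decompositions [18]. Inequality (4) below is Nishiyama's [19]. Our contribution there is to show that balancing gives a reverse Poincaré inequality on every graph. The starting point of Theorem 2, that spheres in a product concentrate along the faster growing factor, is familiar from the growth of groups.

## 6 Summary and Outlook

In the worst case, a shortest path layer of radius $k\le n^{1/3}$ is worth $\Theta(1+(k/\log n)^2)$ ordinary layers, and a single linear layer attains this guarantee. The lower bound concerns bounded gain and structural inputs, so it does not cover positional features that break symmetry. The exact guarantee for mixtures $\sum_i\alpha_i\hat A_i$ of separately normalized hops also remains open: Theorem 2 applies to them, but Theorem 3 does not. We have not tested balanced layers empirically.

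---

# Appendix

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Consider
$$\Psi(x)=\tfrac12\sum_{u,v}W_{uv}e^{x_u+x_v}-\sum_ud(u)x_u .$$
It is at least $\sum_u(\frac{w_0}2e^{2x_u}-d(u)x_u)$, so it attains a minimum on the subspace of structural vectors. At a minimizer $x$, the gradient is orthogonal to this subspace. The gradient is also structural, because $d$ is structural and $W$ preserves the subspace. It therefore vanishes. With $\psi=e^x$, this says
$$\psi(u)\,(W\psi)(u)=d(u)\quad\text{for all }u. \tag{3}$$
Then $\phi=\psi/\sqrt d$ gives $S\sqrt d=\sqrt d$. The symmetric matrix $S$ is similar to the stochastic matrix $D^{-1/2}SD^{1/2}$, so $\|S\|=1$. ∎

*Proof of Proposition 2.* Suppose $\operatorname{col}(u)=\operatorname{col}(u')$. There is a bijection $\mathcal N_{\le k}(u)\to\mathcal N_{\le k}(u')$ preserving colors and distances from the center. Under it, $h'_u$ and $h'_{u'}$ are the same function, evaluated at the same point. The outputs therefore agree.

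If also $\operatorname{col}(v)=\operatorname{col}(v')$ and $\rho(u,v)=\rho(u',v')\le k$, the bijection can be chosen to send $v$ to $v'$. Hence $\partial h'_u/\partial h_v=\partial h'_{u'}/\partial h_{v'}$. Derivatives at distance greater than $k$ vanish. ∎

## B Proof of Theorem 1

Recall that the main claim is $sS\mathcal LS\preceq I-S^2$. Let $\psi$ be as in (3), and put
$$Z=W\psi,\qquad t_u(v)=\max\Big\{0,\,1-\frac{\rho(u,v)}{k+1}\Big\}.$$
The stochastic matrix $K=D^{-1/2}SD^{1/2}$ has entries
$$K(u,v)=t_u(v)^p\,\psi(v)/Z(u),$$
and satisfies $\sum_ud(u)K(u,v)=d(v)$. Note that $p>2$, since $B\ge2$.

**Adjacent nodes have similar rows.** Since $W_{vv}=1$, equation (3) gives $\psi(v)^2\le d(v)\le B$ and $Z(v)=d(v)/\psi(v)\ge1$. By Hölder's inequality,
$$\sum_v\psi(v)t_u(v)^{p-2}\le Z(u)^{1-2/p}\Big(\sum_{v\in\mathcal N_{\le k}(u)}\psi(v)\Big)^{2/p}\le Z(u)B^{3/p}=eZ(u).$$
Let $uu'$ be an edge, so that $|t_u-t_{u'}|\le1/(k+1)$. The mean value theorem gives
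$$\sum_v\psi\,\big(t_u^{p/2}-t_{u'}^{p/2}\big)^2\le\frac{p^2}{4(k+1)^2}\sum_v\psi\,\big(t_u^{p-2}+t_{u'}^{p-2}\big)\le\frac{Z(u)+Z(u')}{8s},$$
where we used $9e/196<1/8$.

Put $\mu=K(u,\cdot)$, $\mu'=K(u',\cdot)$ and $\omega=\langle\sqrt\mu,\sqrt{\mu'}\rangle$. The left side above equals $Z(u)+Z(u')-2\omega\sqrt{Z(u)Z(u')}$. The inequality of arithmetic and geometric means now yields
$$\omega\ge1-\frac1{8s}\ge\frac78 .$$

**Similar rows have similar means.** For a real function $f$, let $g=Kf$ and $\operatorname{var}(u)=K(f^2)(u)-g(u)^2$. We have
$$\omega\,(g(u)-g(u'))=\big\langle\sqrt\mu,\sqrt{\mu'}(f-g(u'))\big\rangle-\big\langle\sqrt{\mu'},\sqrt\mu(f-g(u))\big\rangle .$$
The vector $\sqrt{\mu'}(f-g(u'))$ has squared norm $\operatorname{var}(u')$ and is orthogonal to $\sqrt{\mu'}$. The component of $\sqrt\mu$ orthogonal to $\sqrt{\mu'}$ has squared norm $1-\omega^2$. Treating the second term symmetrically, we get
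$$\omega\,|g(u)-g(u')|\le\sqrt{1-\omega^2}\,\Big(\sqrt{\operatorname{var}(u)}+\sqrt{\operatorname{var}(u')}\Big). \tag{4}$$
Since $(1-\omega^2)/\omega^2\le16/(49s)\le1/(2s)$, it follows that
$$s\,(g(u)-g(u'))^2\le\operatorname{var}(u)+\operatorname{var}(u').$$

**Summing over edges.** We obtain
$$s\sum_{uu'\in E}(g(u)-g(u'))^2\le\sum_ud(u)\operatorname{var}(u)=\sum_ud(u)f(u)^2-\sum_ud(u)g(u)^2 .$$
For $x=D^{1/2}f$, this reads $s\langle Sx,\mathcal LSx\rangle\le\|x\|^2-\|Sx\|^2$, which is the main claim.

**Consequences.** Restrict all operators to the orthogonal complement of $\sqrt d$, which they preserve. There $\mathcal L\succeq\gamma I$, so $(1+s\gamma)\|Sx\|^2\le\|x\|^2$. This proves (a).

The operator $Y=\sqrt s\,\mathcal L^{1/2}S(I-S^2)^{-1/2}$ satisfies $Y^\top Y\preceq I$, and hence $YY^\top\preceq I$. Equivalently, $S^2(I-S^2)^{-1}\preceq\mathcal L^{-1}/s$. Therefore
$$(I-S)^{-1}\preceq2(I-S^2)^{-1}\preceq2I+\tfrac2s\mathcal L^{-1}.$$
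At the vector $D^{-1/2}(e_u-e_v)$, the quadratic forms of $(I-S)^{-1}$, $I$ and $\mathcal L^{-1}$ equal $R_S(u,v)$, $1/d(u)+1/d(v)$ and $R(u,v)$, respectively. This proves (b). ∎

## C Proof of Theorem 2

Recall that we seek a perturbation of which at most $C\Lambda^3T\sigma\gamma$ leaves $U$ within $T$ layers. We use two published facts.

- For every $g\ge3$, there is a connected cubic graph of girth at least $g$ with at most $2^{g+1}$ nodes [25].
- The combinatorial Laplacian of a connected $N$-node graph has second eigenvalue at least $4/(N\cdot\mathrm{diam})\ge1/N^2$ [26].

### C.1 The graph

Let $g_0=\lfloor\frac18\log_2n\rfloor$, $r=\lceil2k/g_0\rceil$ and $\ell=2r$. For large $n$, we have $r\le k$, $\ell^2=\Theta(\sigma)$ and $g_0\ge2k/\ell+6$. Take a cubic graph $X$ as above with $g=g_0$.

The graph $H$ has nodes $(h,a)$, where $h$ is a half-edge of $X$ and $a\in[r]$ is the *type*. Its edges join:

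- $(h,a)$ to $(h,a+1)$, for $a<r$;
- $(h,1)$ to $(h',1)$, if $h\ne h'$ belong to the same node of $X$;
- $(h,r)$ to $(h',r)$, if $h,h'$ are the two halves of one edge.

Thus the nodes of $X$ become triangles, and its edges become paths on $\ell$ nodes. The graph $H$ has maximum degree three and $N=3r|V(X)|\le6n^{11/24}$ nodes.

Let $m$ be the largest even integer at most $n/N$. For large $n$, we have $m\ge\sqrt n\ge\max\{N,4(k+\ell)\}$. Let $G$ be the Cartesian product of $H$ with the cycle $\mathbb Z_m$. It has maximum degree five and between $n/2$ and $n$ nodes.

The second Laplacian eigenvalue of a Cartesian product is the minimum of those of its factors. Since $m\ge N$ and degrees are bounded,
$$\gamma=\Theta(m^{-2}),\qquad \sigma\gamma=\Theta(\ell^2/m^2)=O(n^{-1/3}). \tag{5}$$

**Distances.** Define the following functions of $(a,b)\in[r]^2$:
$$t_0=|a-b|,\qquad t_1=t_2=a+b-1,\qquad t_3=t_4=\ell+a-b,$$
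$$t_5=t_6=\ell-a+b,\qquad t_7=\ell+1-a-b .$$
Suppose first that $X$ is the infinite cubic tree, and fix $h$. The distance from $(h,a)$ to $(h,b)$ is $t_0$. A geodesic to another half-edge $h'$ leaves $h$ through one of its two ends, and enters $h'$ through one of its two ends. It has two choices at each triangle it crosses. Hence the half-edges $h'\ne h$ split into classes $(\nu,q)$, for $1\le\nu\le7$ and $q\ge0$, such that
$$\text{class }(\nu,q)\text{ has }2^q\text{ members, and on it }\ \rho\big((h,a),(h',b)\big)=q\ell+t_\nu(a,b). \tag{6}$$

In the finite graph, a path of length at most $k+\ell$ starting in $h$ reaches at most $\lceil k/\ell\rceil+1$ levels of edges of $X$ beyond the edge of $h$. By the girth bound, these edges form a tree. So (6) describes all distances up to $k+\ell$ in $H$.

Distances in $G$ are sums of distances in the two factors. The types therefore form a $k$-equitable coloring of $G$, and $\operatorname{col}$ is a function of the type.

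### C.2 One layer

Let $M$ be a shortest path operator of radius $k$ on $G$, and write its blocks as $F_i(a,b)$ in terms of types. For a function $t$ on $[r]^2$, let $F_{j+t}$ denote the $r\times r$ block matrix with blocks $F_{j+t(a,b)}(a,b)$.

Call a signal *uniform* if its value at $((h,a),j)$ does not depend on $h$. Its norm is a fixed multiple of its norm as a function of $(a,j)$. By (6), $M$ maps uniform signals to uniform signals. It acts on them by convolution along the cycle with the matrices $M_{|j|}$, where
$$M_j=F_{j+t_0}+\sum_{\nu=1}^7\sum_{q\ge0}2^qF_{j+q\ell+t_\nu}\qquad(j\ge0).$$
These vanish for $j>k$, and satisfy
$$M_j-2M_{j+\ell}=F_{j+t_0}-2F_{j+\ell+t_0}+\sum_{\nu=1}^7F_{j+t_\nu}. \tag{7}$$
Each matrix on the right has the form $F_{j+t}$, where $0\le t\le2\ell$ and $t$ is 1-Lipschitz in $b$. Call such a function $t$ *admissible*.

Let $\theta$ range over the $m$ multiples of $2\pi/m$ in $(-\pi,\pi]$, and let $\mathbb E_\theta$ denote their average. On uniform signals of frequency $\theta$, the operator $M$ acts by its *symbol*
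$$\hat M(\theta)=\sum_{j\in\mathbb Z}M_{|j|}e^{\mathrm ij\theta}.$$
In particular, $\|\hat M(\theta)\|\le\|M\|$.

**Lemma 1.** $\|\hat M(\theta)-\hat M(0)\|\le C\ell^2\theta^2\|M\|$.

*Proof.* Assume $\|M\|\le1$.

*Step 1: distant blocks are small.* For $0\le q\ell\le k$, let
$$\Gamma_q(\theta)=\sum_{j\in\mathbb Z}F_{|j|+q\ell+t_1}e^{\mathrm ij\theta}.$$
Apply $M$ to a signal of frequency $\theta$ supported over a single half-edge $h$. Since $t_1$ is symmetric, the output over each of the $2^q$ half-edges of class $(1,q)$ is obtained by applying $\Gamma_q(\theta)$. Thus
$$\|\Gamma_q(\theta)\|\le2^{-q/2}. \tag{8}$$

*Step 2: test functions.* For $q\in\mathbb Z$, a *$q$-bump* is a function $\chi:\mathbb Z\to\mathbb R$ supported in $[q\ell,(q+2)\ell]$, with $|\chi|\le1$ and second differences $|\nabla^2\chi|\le\ell^{-2}$. Define
$$M[\chi]=\sum_j\chi(j)M_{|j|},\qquad \beta_q=\sup\{\|M[\chi]\|:\chi\text{ is a }q\text{-bump}\}.$$
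Reflection gives $\beta_q=\beta_{-q-2}$, and $\beta_q=0$ for $q\ell>k$. We may therefore restrict attention to bumps supported in $[-k-2\ell,k+2\ell]$.

Let $\hat\chi(\theta)=\sum_j\chi(j)e^{-\mathrm ij\theta}$. Since $m>3k+4\ell$, Fourier inversion gives
$$\chi(j)=\mathbb E_\theta\,\hat\chi(\theta)e^{\mathrm ij\theta}\qquad\text{for }|j|\le2k+2\ell. \tag{9}$$
By Parseval's identity and $\theta^2\le C(2-2\cos\theta)$,
$$\mathbb E_\theta(1+\ell|\theta|)^4|\hat\chi(\theta)|^2\le C\big(\|\chi\|^2+\ell^4\|\nabla^2\chi\|^2\big)\le C\ell .$$
Comparison with an integral gives $\mathbb E_\theta(1+\ell|\theta|)^{-2}\le\frac1m+\frac1{\pi\ell}\le\frac2\ell$. By Cauchy–Schwarz,
$$\mathbb E_\theta(1+\ell|\theta|)\,|\hat\chi(\theta)|\le C. \tag{10}$$
Since $M[\chi]=\mathbb E_\theta\hat\chi(\theta)\hat M(\theta)$ by (9), we conclude that $\beta_q\le C$ for all $q$.

*Step 3: the right side of (7) is small.* Let $\chi$ be a $(q+1)$-bump with $q\ge0$ and $(q+1)\ell\le k$, and let $t$ be admissible. Put $z=q\ell+t_1-t$. Then $z<(q+1)\ell$, so $\chi(j+z(a,b))=0$ for $j\le0$. Shifting the summation index and using (9),
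$$\begin{aligned}\sum_{j\ge0}\chi(j)F_{j+t}(a,b)&=\sum_{j\in\mathbb Z}\chi(j+z(a,b))\,F_{|j|+q\ell+t_1}(a,b)\\&=\mathbb E_\theta\,\hat\chi(\theta)\,e^{\mathrm i\theta z(a,b)}\,\Gamma_q(\theta)(a,b).\end{aligned}$$

Multiplying the blocks of a matrix by $\xi(a,b)=e^{\mathrm i\theta z(a,b)}$ increases its norm by a factor of at most $1+\ell|\theta|$. To see this, write
$$\xi(a,b)=\xi(a,1)+\sum_{b'=2}^r\big(\xi(a,b')-\xi(a,b'-1)\big)\,\mathbf 1[b\ge b'] .$$
Each term acts by a diagonal matrix on the left and a coordinate projection on the right. Each of the $r-1$ differences has modulus at most $2|\theta|$, because $z$ is 2-Lipschitz in $b$. This gives the stated factor.

Combining this with (8) and (10), we get
$$\Big\|\sum_{j\ge0}\chi(j)F_{j+t}\Big\|\le C2^{-q/2}. \tag{11}$$

*Step 4: geometric decay.* Let $\chi$ be a $q$-bump with $q\ge1$ and $q\ell\le k$. Sum (7) against $\chi$ and apply (11) with $q-1$ in place of $q$. This gives
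$$\|M[\chi]-2M[\chi(\cdot-\ell)]\|\le C2^{-q/2}.$$
Every $(q+1)$-bump is a shift of a $q$-bump, so $\beta_{q+1}\le\frac12\beta_q+C2^{-q/2}$. Since $\frac12<2^{-1/2}$, induction and Step 2 give
$$\beta_q\le C2^{-|q|/2}\qquad(q\in\mathbb Z).$$

*Step 5: summation.* Let $\zeta(y)=\sin^2(\pi y/(2\ell))$ on $[0,2\ell]$, and $\zeta=0$ elsewhere. Then $\sum_q\zeta(y-q\ell)=1$. Moreover, $\zeta$ is continuously differentiable, with $|\zeta'|\le2/\ell$ and $|\zeta''|\le5/\ell^2$ almost everywhere.

The function $1-\cos\theta y$ and its first two derivatives are bounded by $\theta^2y^2$, $\theta^2|y|$ and $\theta^2$. Hence $j\mapsto(1-\cos\theta j)\,\zeta(j-q\ell)$ is $C(|q|+2)^2\ell^2\theta^2$ times a $q$-bump. Therefore
$$\|\hat M(0)-\hat M(\theta)\|=\Big\|\sum_j(1-\cos\theta j)M_{|j|}\Big\|\le C\ell^2\theta^2\sum_q(|q|+2)^22^{-|q|/2}\le C\ell^2\theta^2 .\qquad∎$$

### C.3 Many layers

By Proposition 2 and the chain rule, $J=M^{(T)}\cdots M^{(1)}$ is a product of shortest path operators. On uniform signals, symbols multiply, and the symbol of any run of consecutive factors has norm at most $\Lambda$. We have
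$$\hat J(\theta)-\hat J(0)=\sum_{t=1}^T\hat M^{(T)}(\theta)\cdots\hat M^{(t+1)}(\theta)\big(\hat M^{(t)}(\theta)-\hat M^{(t)}(0)\big)\hat M^{(t-1)}(0)\cdots\hat M^{(1)}(0).$$
Lemma 1 therefore gives $\|\hat J(\theta)-\hat J(0)\|\le C\Lambda^3T\ell^2\theta^2$.

Let $U=V(H)\times\{1,\dots,m/2\}$. Put $f(j)=\sin^2(2\pi j/m)$ for $1\le j\le m/2$, and $f=0$ elsewhere on $\mathbb Z_m$. Then $f$ has mean $1/4$, $\|f\|^2=3m/16$, and $\|\nabla^2f\|\le Cm^{-2}\|f\|$.

Let $x=y\otimes f$ be the uniform unit vector in which $y$ is proportional to $\sqrt d$, which depends only on the type. By Parseval's identity and (5),
$$\big\|Jx-(\hat J(0)y)\otimes f\big\|\le C\Lambda^3T\ell^2\,\frac{\|\nabla^2f\|}{\|f\|}\le C\Lambda^3T\sigma\gamma .$$
The signal $(\hat J(0)y)\otimes f$ vanishes outside $U$, which proves the main bound.

Finally, $\Pi x=y\otimes\frac14\mathbf 1$, whose restriction to $V\setminus U$ has squared norm $\frac{m/32}{3m/16}=\frac16$. If $\Lambda=1$ and $\|J-\Pi\|\le1/4$, then $CT\sigma\gamma\ge1/\sqrt6-1/4>0$. Hence $\tau_k(G)\ge c/(\sigma\gamma)$. ∎

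## D Proof of Theorem 3

Recall that $\kappa=1+k^3/n$, and that we must bound $\inf_w1/\gamma(w)$ from both sides. Let $Z(u)=\sum_vW_{uv}$. The variational formula for the gap is
$$\gamma(w)=\min_{f\text{ non-constant}}\ \frac{\frac12\sum_{u,v}W_{uv}(f(u)-f(v))^2}{\min_{z\in\mathbb R}\sum_uZ(u)(f(u)-z)^2}. \tag{12}$$

**Part (a).** If $k^3\le n$, then $\kappa\le2$, and $W=I+A_1$ suffices. Otherwise, take all $w_i=1$ and let $r=\lfloor k/2\rfloor\ge k/3$. Given $f$, put
$$\mathcal E(u)=\sum_{v\in\mathcal N_{\le k}(u)}(f(u)-f(v))^2 .$$
We approximate $f$ by a function that varies slowly along edges.

Let $g(v)$ be the mean of $f$ on $\mathcal N_{\le r}(v)$. This ball has at least $r$ nodes. If $\rho(u,v)\le r$, it is contained in $\mathcal N_{\le k}(u)$, so Jensen's inequality gives $|g(v)-f(u)|\le\sqrt{\mathcal E(u)/r}$. Define
$$g_t(u)=\max_{v\in\mathcal N_{\le t}(u)}g(v),\qquad \tilde f=\frac1r\sum_{t=0}^{r-1}g_t .$$
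Then $(\tilde f(u)-f(u))^2\le\mathcal E(u)/r$. For an edge $uu'$, we have $g_t(u')\le g_{t+1}(u)$, and hence
$$\tilde f(u')-\tilde f(u)\le\frac{g_r(u)-g_0(u)}r\le2\sqrt{\mathcal E(u)/r^3}.$$
Exchanging $u$ and $u'$ and summing over edges,
$$\sum_{uu'\in E}(\tilde f(u)-\tilde f(u'))^2\le\frac{4\Delta}{r^3}\sum_u\mathcal E(u).$$
By (12) for $W=I+A_1$, there is a constant $z$ such that $\sum_u(\tilde f(u)-z)^2$ is at most $1/\gamma$ times the left side. Since $Z\le n$,
$$\sum_uZ(u)(f(u)-z)^2\le n\Big(\frac2r+\frac{8\Delta}{\gamma r^3}\Big)\sum_u\mathcal E(u).$$
Thus $1/\gamma(w)\le4n/r+16\Delta n/(\gamma r^3)$. This proves (a), as $\kappa\le2k^3/n$.

**Part (b).** Let $\ell=\lceil\sqrt{k^3/n}\rceil$ and $q=\lceil(n/\ell)^{1/3}\rceil$. Then
$$\ell\le n,\qquad \ell^2\le2\kappa,\qquad n\le q^3\ell\le8n,\qquad q\ell\ge k .$$
Let $Q$ be the subgraph of the lattice $\mathbb Z^3$ induced by the points of $\{0,\dots,2q\ell\}^3$ with at least two coordinates divisible by $\ell$. Form $G$ by joining the origins of two copies of $Q$ by a path with $3n$ edges. It has $\Theta(n)$ nodes and maximum degree at most six. By [26], $\gamma\ge c/n^2$.

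At least $n$ nodes $u$ of $Q$ have all coordinates at most $q\ell$. We claim that each of them satisfies
$$|\mathcal N_i(u)|\ge\frac{i^2}{4\ell^2}\qquad(1\le i\le k). \tag{13}$$
Coordinate-increasing paths of length $i$ from $u$ stay in the cube and are geodesics. One such path always exists, which settles the case $i<\ell$.

For $i\ge\ell$, first walk $\delta<\ell$ steps to a point of $(\ell\mathbb Z)^3$. Then take $t=\lfloor(i-\delta)/\ell\rfloor$ segments of length $\ell$ in any positive coordinate directions, and finish in the first direction. This gives $\binom{t+2}2\ge(t+2)^2/4$ distinct endpoints. Since $t+2\ge i/\ell$, claim (13) follows.

Let $f=-1$ on the first copy and the first third of the path, and $f=1$ on the last third and the second copy. Interpolate linearly in between. Two nodes at distance $i\le k\le n$ with different values must both lie on the path. There are at most $3n$ such unordered pairs, so the numerator in (12) is at most
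$$\sum_iw_i\cdot3n\Big(\frac{2i}n\Big)^2=\frac{12}n\sum_iw_ii^2 .$$
By symmetry, the minimum in the denominator is attained at $z=0$. By (13), the denominator is at least $\frac n{4\ell^2}\sum_iw_ii^2$. Hence
$$\gamma(w)\le48\ell^2/n^2\le96\kappa/n^2$$
for all $w$; if $w_1=\dots=w_k=0$, the gap is zero.

So $\operatorname{rel}_k(G)\ge n^2/(96\kappa)$. This is at least $c/(\kappa\gamma)$. It is also at least $cn/k$, because $\kappa\le2nk$. ∎
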